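# ON NEARLY OPTIMAL, NEARLY BALANCED CLUSTERINGS: LIGHT CUTS AND APPROXIMATION SCHEMES IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted point set in a Minkowski space of fixed dimension is to be divided into $k$ clusters whose weights obey lower and upper bounds. The number $k$ is part of the input, and the cost is the weighted sum of the $p$th powers of the distances to the cluster centers. For fixed $p$ and $\varepsilon$ we give a deterministic algorithm whose cost is at most $1+\varepsilon$ times the optimum and which meets all bounds up to a factor $1\pm\varepsilon$. It runs in polynomial time if the bounds have bounded ratio or take a bounded number of values. It also does so for arbitrary bounds that are attached to given candidate centers. This covers balanced $k$-means and nonuniform capacitated $k$-median and $k$-means. For free centers, arbitrary bounds, and unit weights the time is quasi-polynomial. Without the tolerance in the weights no approximation ratio is possible unless $\mathbb P=\mathbb{NP}$, even on the line and for bounds of ratio less than $2$.

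**Key words.** balanced clustering, capacitated clustering, approximation scheme, gravity polytope, power diagram

**AMS subject classifications.** 68W25, 90C27, 68U05, 90B80

## 1. Introduction

In many clustering tasks the sizes of the clusters are dictated by the application. When farmland is redistributed, every farmer must end up with about the area held before. Electoral districts must have about equal population [11]. In both cases the dimension is small and a slight relative deviation from the prescribed sizes is acceptable, but the number $k$ of clusters may be large.

Brieden and Gritzmann [4] studied such problems through *gravity polytopes* in $\mathbb R^{dk}$. Minimizing the total squared error amounts to maximizing an ellipsoidal function over such a polytope, and they described its vertices and local maxima by power diagrams. Centroidal power diagrams can be computed by a variant of the $k$-means method [3]. The present paper asks how close one can get to the *global* optimum in polynomial time when $k$ is part of the input.

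We show that, in fixed dimension and for cluster weights of bounded ratio, any fixed tolerance in the weights allows us to come arbitrarily close. In the terminology of [4], we compute a weakly balanced clustering that is at most $1+\varepsilon$ times as expensive as the best strongly balanced one. The result holds for every norm and every fixed integer power $p$ of the distance. It also holds for candidate centers with individual lower and upper bounds, whose ratio is then unrestricted.

For fixed $k$, approximation schemes for constrained $k$-means are known [14]. Without balancing constraints, polynomial-time schemes exist in fixed dimension for variable $k$; see [17], [10], [15], [9]. With upper bounds and variable $k$, the closest results are the following.

- Arora, Raghavan, and Rao [2] obtained ratio $1+\varepsilon$ with capacities exceeded by a factor $1+\varepsilon$ for Euclidean $k$-median, in *quasi-polynomial* time.
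- Cohen-Addad [8] presents schemes without violation for uniform capacities. They are quasi-polynomial, except for $k$-median in the plane.
- Demirci and Li [13] obtain a constant ratio, depending on $\varepsilon$, for metric $k$-median with nonuniform capacities exceeded by a factor $1+\varepsilon$.
- Cheng, Mo, and Ding [6] recently obtained a constant ratio in low dimension for every fixed power, using $(1+\varepsilon)k$ centers.

We obtain the guarantee of [2] in polynomial time. To our knowledge, this was not known even for $k$-means with equal cluster weights in the plane.

The algorithm is a dynamic program over a recursive dissection, as in [1], [2]. As in [17] it chooses the dissection itself, and as in [8], [9] the difficulty lies in short connections that cross coarse cuts. Those two papers handle such connections with the aid of an approximate solution. We instead bend the cuts so that they avoid most of the weight at all scales, drop the connections that are still cut, and let the surrounding weight absorb them.

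Several ingredients are borrowed. The cuts are modeled on the cubes with small boundaries of Christ [7] and of David and Mattila [12]. We combine these with shifted grids [5] and with a way of keeping boundaries apart from [18]. The passage from a packing condition to an allocation of weight in Lemma 4.2 is a variant of the equivalence of Carleson and sparse families in harmonic analysis; see [16].

Section 2 fixes notation and states the results. Section 3 constructs the cuts. Section 4 introduces a relaxation and shows that it loses little in either direction. Section 5 solves the relaxation, section 6 treats free centers, and section 7 contains final remarks.

## 2. Basic notation and main results

### 2.1. Balanced clusterings

Throughout, $d,p\in\mathbb N$, a norm $\|\cdot\|$ on $\mathbb R^d$, and $\varepsilon\in\,]0,1[$ are fixed. Let $X\subset\mathbb Z^d$ consist of $m$ points with weights $\omega(x)\in\mathbb N$. For $A\subset\mathbb R^d$ let $\omega(A)$ be the total weight of $A\cap X$. Further, let integers $0\le\kappa_i^-\le\kappa_i^+$ be given for $i=1,\dots,k$, with $\sum\kappa_i^-\le\omega(X)\le\sum\kappa_i^+$. Rational data can be scaled to this form.

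A *clustering* $\mathcal C=(C_1,\dots,C_k)$ gives a fraction $\xi_{i,x}\ge0$ of each $x\in X$ to $C_i$, where $\sum_i\xi_{i,x}=1$. The *weight* of $C_i$ is $\omega(C_i)=\sum_x\xi_{i,x}\omega(x)$. We call $\mathcal C$ *$\varepsilon$-balanced* if

$$
(1-\varepsilon)\kappa_i^-\le\omega(C_i)\le(1+\varepsilon)\kappa_i^+\qquad(i=1,\dots,k),
$$

and *balanced* if this holds with $0$ in place of $\varepsilon$. Its *cost* for centers $y_1,\dots,y_k\in\mathbb R^d$ is

$$
\sum_{i=1}^k\sum_{x\in X}\xi_{i,x}\,\omega(x)\,\|x-y_i\|^p .
$$

Let $\mathrm{OPT}$ be the least cost over all balanced clusterings and all centers. Clusters with the same pair of bounds have the same *type*. We write $T$ for the number of types and $k_t$ for the number of clusters of type $t$.

### 2.2. Prescribed sites

In the *site problem* the centers come from a finite set $S$ of *sites*. Each site $s$ has a position in $\mathbb Z^d$, its own integer bounds $0\le\kappa_s^-\le\kappa_s^+$, and a type in $\{1,\dots,T\}$. Sites of the same type may have different bounds. Different sites may share a position, and in geometric statements $s$ stands for its position.

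Given $k_1,\dots,k_T$, a *selection* is a set $S'\subset S$ with exactly $k_t$ sites of each type $t$. An *assignment* is a map $f:X\times S'\to[0,\infty[$ with $\sum_sf(x,s)=\omega(x)$ for all $x$. Its cost is $\sum f(x,s)\|x-s\|^p$, and the *load* of $s$ is $\sum_xf(x,s)$. The terms balanced, $\varepsilon$-balanced, and $\mathrm{OPT}$ are defined as before by comparing the loads of the selected sites with their bounds. We assume that a balanced solution exists.

For both problems we set

$$
\Pi=\prod_{t=1}^T(k_t+1).
$$

Let $L\ge2$ be such that all input numbers, including the numbers of points, clusters, and sites, have absolute value at most $2^L$.

### 2.3. Main results

In the two theorems, $c$ is an absolute constant, while $C$ depends only on $d$, $p$, $\varepsilon$, and the norm.

**THEOREM 2.1.** *An $\varepsilon$-balanced clustering and centers of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $(\Pi m)^cL^C$.*

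Since $\Pi\le(k+1)^T$, this is polynomial for bounded $T$, in particular for equal cluster weights. Rounding the bounds extends the result.

**COROLLARY 2.2.**

(a) *If all $\kappa_i^-$ are positive and $\max\kappa_i^+/\min\kappa_i^-$ is bounded by a constant, the guarantee of Theorem 2.1 is achieved in polynomial time.*

(b) *For unit point weights and arbitrary bounds it is achieved in quasi-polynomial time.*

(c) *For arbitrary point weights and bounds, cost at most $(1+\varepsilon)\mathrm{OPT}$ is achieved in polynomial time if every bound may be missed by the additive amount $\varepsilon\max_i\kappa_i^+$.*

For the total squared error, the output can be given the separation properties studied in [4].

**COROLLARY 2.3.** *Let $p=2$ and $m,k\ge2$, let the norm be Euclidean, and let all $\kappa_i^-$ be positive. With polynomial additional effort, the clustering in Theorem 2.1 can be chosen so that it has at most $2(k-1)$ fractional variables and there is a power diagram whose $i$th cell meets $X$ precisely in $\{x:\xi_{i,x}>0\}$ for each $i$.*

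The tolerance cannot be dropped from Corollary 2.2(a).

**PROPOSITION 2.4.** *Deciding whether $\mathrm{OPT}=0$ is $\mathbb{NP}$-hard, even if $d=1$, $\kappa_i^-=\kappa_i^+=\kappa_i$ for all $i$, and $\max\kappa_i<2\min\kappa_i$.*

Theorem 2.1 will be derived from the second main result.

**THEOREM 2.5.** *For the site problem, a selection and an $\varepsilon$-balanced assignment of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed deterministically in time $(\Pi n)^cL^C$, where $n=|X|+|S|$.*

The case $T=1$ is a polynomial-time scheme for $k$-median and $k$-means with arbitrary nonuniform capacities and lower bounds. Exactly $k$ sites are opened, each at most once, and the bounds are met up to $1\pm\varepsilon$.

## 3. Light cuts and cut trees

Sections 3 to 5 concern the site problem. Let $V$ be the disjoint union of $X$ and $S$, in some fixed order. We write $|\cdot|$ for the maximum norm. Diameters, distances between sets, and the closed balls $B(z,r)$ refer to it.

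We may replace $\|\cdot\|$ by a fixed rational polytopal norm that approximates it sufficiently well. After scaling, $|x|\le\|x\|\le\gamma|x|$ for a constant $\gamma$. The constants $C_1,C_2,\dots$ will depend on $d$ alone. Constants in $O$-terms may depend on all fixed data.

Set

$$
\alpha=\frac1{10(d+1)},\qquad q=2^{d+1}.
$$

Two constant integers $b\ge14q/\alpha$ and $h\ge\log_2b$ will be chosen in section 5. Let

$$
r_j=\tfrac12\,b^{J-j}\qquad(j\in\mathbb Z),
$$

where $J\ge2$ is minimal with $r_1\ge\operatorname{diam}V$. Then $J=O(L)$, and different positions are more than $r_J$ apart.

### 3.1. Tiles and shells

A *tile* of *level* $j\in\{1,\dots,J\}$ and *color* $\chi\in\{0,\dots,d\}$ is a cube

$$
Q=r_j\Big(z+\frac{\chi}{d+1}(1,\dots,1)^T+[0,1]^d\Big),\qquad z\in\mathbb Z^d .
$$

Let $Q[t]$ be the concentric cube of side $(1+2t)r_j$. We call $Q[-5\alpha]$ the *core* of $Q$.

The cores of each level cover $\mathbb R^d$. Indeed, each coordinate of a point is at distance less than $5\alpha r_j$ from the grid values of at most one color, and there are $d+1$ colors.

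For a tile $Q$ of level $j$ consider the *shells*

$$
\{x:\operatorname{dist}(x,\operatorname{bd}Q[t])\le3r_{j+1}\},\qquad t\in\{7/b,\,14/b,\,21/b,\dots\},\quad t\le\alpha .
$$

They are pairwise disjoint subsets of $Q[2\alpha]$, and there are at least $\alpha b/14\ge q$ of them. Choose $q$ shells of least weight, breaking ties by $t$. Call them *light*, and denote their parameters by $t_Q(1),\dots,t_Q(q)$. Let $Z_j$ be the union of the light shells of all tiles of level $j$.

**LEMMA 3.1.** *For all $z\in\mathbb R^d$ and $1\le j\le J$,*

$$
\omega\big(Z_j\cap B(z,2r_j)\big)\le\frac{C_1}{b}\,\omega\big(B(z,4r_j)\big).
$$

*Proof.* The light shells of $Q$ have total weight at most $\frac{14q}{\alpha b}\,\omega(Q[2\alpha])$. The number of cubes $Q[2\alpha]$ of level $j$ that meet $B(z,2r_j)$ is bounded in terms of $d$, and each of them lies in $B(z,4r_j)$. ∎

### 3.2. Cuts

Let $P=h+\lceil\log_2J\rceil$. A *seed* is a sequence $(\sigma_i)_{i\in\mathbb Z}$ in $\{1,\dots,q\}$ of period $P$. There are $q^P=L^{O(1)}$ seeds.

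Given a tile $Q$ of level $j$ and a seed, let $A_j$ be the core of $Q$. For $i=j+1,\dots,J$ set

$$
A_i=\bigcup Q'\big[t_{Q'}(\sigma_i)\big],
$$

where $Q'$ runs through the tiles of level $i$ that have the color of $Q$ and meet $A_{i-1}$. We call $A=A_J$ a *cut of $Q$*. It inherits the level and color of $Q$.

The sets $A_i$ increase, and every point of $A_i$ is within $(1+\alpha)r_i$ of $A_{i-1}$. Hence every point of $A$ is within $2r_{i+1}$ of $A_i$. In particular,

$$
Q[-5\alpha]\subset A\subset Q[-4\alpha].\tag{3.1}
$$

We say that $A$ *splits* a set $M$ if $M$ meets both $A$ and its complement. If $M$ is convex, its convex $2r_{i+1}$-neighborhood then meets both $A_i$ and the complement of $A_i$. Thus

$$
A\text{ splits a convex set }M\quad\Longrightarrow\quad\operatorname{dist}(M,\operatorname{bd}A_i)\le2r_{i+1}\quad(j\le i\le J).\tag{3.2}
$$

Membership of a point $v$ in $A$ can be decided level by level. Whether a tile of level $i$ within $r_i$ of $v$ meets $A_{i-1}$ depends only on the boundedly many tiles of level $i-1$ within $r_{i-1}$ of $v$.

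The next lemma shows that a cut separates close points only inside light shells, and only rarely.

**LEMMA 3.2.** *Let $Q$ be a tile of level $j$, let $j<l\le J$, and let $|x-y|\le r_{l+1}$.*

(a) *If some cut of $Q$ splits $\{x,y\}$, then $x\in Z_l$.*

(b) *For a uniformly random seed, the cut of $Q$ splits $\{x,y\}$ with probability at most $2^{-\min\{l-j,P\}}$.*

*Proof.* Suppose the cut splits $\{x,y\}$, and let $j<i\le l$. By (3.2) for the segment $[x,y]$, the point $x$ is within $3r_{i+1}$ of $\operatorname{bd}A_i$. Hence $x$ lies in the $\sigma_i$th light shell of some tile of level $i$ with the color of $Q$. For $i=l$ this gives (a).

The event just described depends only on $\sigma_i$. At most $2^d$ tiles $Q'$ of that level and color satisfy $x\in Q'[2\alpha]$, and the shells of one tile are disjoint. So the event has probability at most $2^d/q=1/2$. Any $P$ consecutive entries of the seed are independent, which gives (b). ∎

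Next we show that cuts of many levels cannot accumulate in one place.

**LEMMA 3.3.** *Let a family of cuts of levels at most $j$ contain at most one cut of each tile. Then at most $C_2$ of its members split any given ball of radius $4r_j$.*

*Proof.* By (3.1), a splitting cut of level $j$ belongs to a tile that meets the ball. The number of such tiles is bounded in terms of $d$. It therefore suffices to show that at most one cut of each color and of level less than $j$ splits the ball.

Suppose that $A$ and $A'$ both do, with levels $i$ and $i'$, where $i'\le i<j$. The set $A_i$ is a core of level $i$. If $i'=i$, then $A'_i$ is another core of the same color. If $i'<i$, then $\operatorname{bd}A'_i$ lies within $\alpha r_i$ of the boundaries of the tiles of level $i$ of that color. In both cases

$$
\operatorname{dist}(\operatorname{bd}A_i,\operatorname{bd}A'_i)\ge4\alpha r_i .
$$

By (3.2), however, this distance is at most $8r_j+4r_{i+1}\le12r_i/b<4\alpha r_i$. ∎

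### 3.3. Cut trees

A *cut tree* is a rooted tree of nonempty subsets of $V$, built as follows. The root is $V$ and has level $0$. For $j=1,\dots,J$, each node $Y$ of level $j-1$ chooses one cut of every tile of level $j$ that meets $Y$. Two elements of $Y$ go to the same child if they lie in precisely the same chosen cuts. Different nodes may choose different cuts of the same tile.

Since the cores cover $\mathbb R^d$, (3.1) shows that a node of level $j\ge1$ lies in a tile of level $j$. So all nodes of level $j\le J$ have diameter at most $r_j$, and the elements of a node of level $J$ share one position.

Below level $J$ we halve the nodes according to the order of $V$, repeating singletons. The tree ends with singletons at level $H=J+\lceil\log_2n\rceil=O(L)$.

**LEMMA 3.4.**

(a) *In every cut tree and for every $j\le J$, a ball of radius $4r_j$ meets at most $2^{C_2}$ nodes of level $j$.*

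(b) *At most $nL^{O(1)}$ pairs $(j,Y)$ have the property that $Y$ is a node of level $j$ in some cut tree. Each node has $O(1)$ children, which can be chosen in $L^{O(1)}$ ways.*

*Proof.* (a) Apply the chosen cuts one at a time, so that the tree becomes binary. Keep only the nodes that meet the ball, down to level $j$. This subtree can branch only at a cut that splits the ball. Each path from the root uses a tile at most once, so by Lemma 3.3 it branches at most $C_2$ times.

(b) Let $Y$ have level $j\in\{1,\dots,J\}$, and let $Q$ be a tile of level $j$ containing it. Then $Y$ consists of those elements in $Q$ that lie on prescribed sides of the cuts chosen by its ancestors. Cuts that do not split $Q$ are redundant in this description, so by Lemma 3.3 at most $C_2$ cuts are needed.

Only $O(Jq^P)$ cuts of level at most $j$ meet $Q$, and only $O(nJ)$ tiles meet $V$. The $O(nH)$ nodes below level $J$ are the same in all cut trees. This proves the first assertion. The second holds because a node of level $j-1$ meets $O(1)$ tiles of level $j$. ∎

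## 4. Relaxed assignments

We now allow points and sites to leave part of their weight unmatched, at a price and within local limits. Fix a cut tree and a selection $S'$. For each node $Y$ let $z_Y$ be its first element. Consider maps

$$
f:X\times S'\to[0,\infty[\,,\qquad a:(X\cup S')\times\{0,\dots,J\}\to[0,\infty[\,,
$$

extended by $0$ to the sites outside $S'$. We call $a(v,l)$ the *waiver of order $l$* at $v$. Let $\tau(v)$ be the sum of all values of $f$ and $a$ that involve $v$.

The pair $(f,a)$ is a *$(\theta,\delta)$-relaxed assignment* if it satisfies two conditions. First,

$$
\frac{\omega(x)}{1+\theta}\le\tau(x)\le(1+\theta)\omega(x),\qquad\frac{\kappa_s^-}{1+\theta}\le\tau(s)\le(1+\theta)\kappa_s^+\tag{4.1}
$$

for all $x\in X$ and $s\in S'$. Second,

$$
\sum_{v\in Y}\ \sum_{l\ge j}a(v,l)\le\delta\,\omega\big(B(z_Y,4r_j)\big)\tag{4.2}
$$

for every node $Y$ of level $j\le J$. Its cost is

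$$
\Phi(f,a)=\sum_{x,s}f(x,s)\|x-s\|^p+\sum_{v,l}a(v,l)\,(6\gamma r_l)^p .
$$

The ball in (4.2) may contain points outside $Y$. Its weight, however, is known from the input. Thus (4.2) can be checked without knowing how those points are treated.

### 4.1. From optimal to relaxed assignments

**LEMMA 4.1.** *There are a cut tree, a selection, and an integer-valued $(0,C_3/b)$-relaxed assignment $(f,a)$ with the following properties.*

(a) $\Phi(f,a)\le\big(1+C_3(6\gamma b^2)^p\,2^{-h}\big)\mathrm{OPT}$.

(b) *If $f(x,s)>0$ and $|x-s|>0$, then $x$ and $s$ lie in a common node whose level $j\le J$ satisfies $r_{j+h+2}<|x-s|$.*

*Proof.* Take an optimal selection and an optimal balanced assignment $f^*$. By the integrality of network flows we may assume that $f^*$ is integer-valued. If $|x-s|>0$, define the *order* $l=l(x,s)\in\{0,\dots,J-2\}$ by

$$
r_{l+2}<|x-s|\le r_{l+1}.
$$

*Choice of the cuts.* Let $Q$ be a tile of level $i$. We say that a cut of $Q$ *breaks* $(x,s)$ if it splits $\{x,s\}$ and $l(x,s)\ge i+h$. By (3.1), this implies $x\in Q$. Set

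$$
\pi_Q(x,s)=2^{-\min\{l(x,s)-i,\,P\}}
$$

if $x\in Q$ and $l(x,s)\ge i+h$, and set $\pi_Q(x,s)=0$ for all other pairs. By Lemma 3.2(b) and Markov's inequality, some cut of $Q$ satisfies both

$$
\sum_{\text{broken}}f^*(x,s)\le3\sum_{x,s}\pi_Q(x,s)f^*(x,s)\tag{4.3}
$$

and

$$
\sum_{\text{broken}}f^*(x,s)\|x-s\|^p\le3\sum_{x,s}\pi_Q(x,s)f^*(x,s)\|x-s\|^p.\tag{4.4}
$$

Fix such a cut for every tile, and build the cut tree from these cuts. A point lies in at most $(d+1)2^d$ tiles of each level. Hence every pair satisfies

$$
\sum_Q\pi_Q(x,s)\le(d+1)2^d\big(2^{1-h}+J2^{-P}\big)\le3(d+1)2^{d-h}.\tag{4.5}
$$

*Definition of $(f,a)$.* Start with $f=f^*$ and $a=0$. For each pair $(x,s)$ of order $l$ that is broken by at least one of the fixed cuts, set $f(x,s)=0$ and add $f^*(x,s)$ to both $a(x,l)$ and $a(s,l)$. The totals $\tau(v)$ do not change, so (4.1) holds with $\theta=0$.

Since $r_l<b^2\|x-s\|$, the two waivers cost at most $2(6\gamma b^2)^p$ times as much as the connection they replace. Now (4.4) and (4.5) give (a). An unbroken pair of order $l$ lies in a common node of level $\max\{0,l-h\}$, which gives (b).

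*Verification of* (4.2). Let $Y$ be a node of level $j$. A broken pair $(x,s)$ that contributes to the left side has an end in $Y$ and satisfies $|x-s|\le r_{j+1}$. Thus $x\in B(z_Y,2r_j)$. There are two cases.

If the pair is broken by a cut of level less than $j$, then $x\in Z_j$ by Lemma 3.2(a). By Lemma 3.1, the sum of $f^*$ over all such pairs is at most

$$
\frac{C_1}{b}\,\omega\big(B(z_Y,4r_j)\big).
$$

Otherwise it is broken by the cut of a tile $Q$ of level at least $j$. Since $x\in Q$, we have $Q\subset B(z_Y,3r_j)$. Sum (4.3) over all tiles in this ball and use (4.5). The sum of $f^*$ over these pairs is then at most

$$
9(d+1)2^{d-h}\,\omega\big(B(z_Y,3r_j)\big).
$$

Each pair contributes at most twice, and $2^{-h}\le1/b$. This proves (4.2) with $\delta=C_3/b$. ∎

### 4.2. From relaxed to nearly balanced assignments

We first show that all waivers together can be spread over nearby points so that every point receives only a small fraction of its own weight. It is essential that this fraction does not grow with the number of levels.

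**LEMMA 4.2.** *If $a$ satisfies (4.2) for some cut tree, then there are numbers $g(v,l,x)\ge0$, for $x\in X$, that vanish unless $|x-v|<6r_l$ and satisfy*

$$
\sum_xg(v,l,x)=a(v,l),\qquad\sum_{v,l}g(v,l,x)\le C_4\,\delta\,\omega(x).
$$

*Proof.* Let $\mathcal F$ be any set of pairs $(v,l)$. Let $U$ be the union of the open balls with center $v$ and radius $6r_l$ for $(v,l)\in\mathcal F$. By the max-flow min-cut theorem it suffices to prove

$$
\sum_{(v,l)\in\mathcal F}a(v,l)\le C_4\,\delta\,\omega(U).\tag{4.6}
$$

We use a covering of Whitney type. Let $D(z)=\operatorname{dist}(z,\mathbb R^d\setminus U)$. For each $v$ occurring in $\mathcal F$, let $j(v)$ be the least $j\ge0$ with $D(v)\ge6r_j$. Then $j(v)\le l$ whenever $(v,l)\in\mathcal F$.

Let $\mathcal Y$ be the set of all pairs $(j(v),Y)$, where $v$ occurs in $\mathcal F$ and $Y$ is the node of level $j(v)$ containing $v$. By (4.2),

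$$
\sum_{(v,l)\in\mathcal F}a(v,l)\le\delta\sum_{(j,Y)\in\mathcal Y}\omega\big(B(z_Y,4r_j)\big).\tag{4.7}
$$

Let $(j,Y)\in\mathcal Y$ arise from $v$, and let $x\in B(z_Y,4r_j)$. Then $|x-v|\le5r_j$. Hence $D(x)\ge r_j$, and so $x\in U$. If $j\ge1$, the minimality of $j(v)$ also gives

$$
D(x)<6r_{j-1}+5r_j<r_{j-2}.
$$

For a given $x$ this leaves at most three values of $j$, including $j=0$. For each of them, Lemma 3.4(a) leaves at most $2^{C_2}$ nodes $Y$. So the balls in (4.7) lie in $U$ and cover no point more than $3\cdot2^{C_2}$ times. This proves (4.6). ∎

A site can now make up for its waivers by drawing weight from nearby points. The waived weight of a point can be sent wherever the weight of nearby points goes. Those points may have waivers of their own, so the process has to be iterated.

**LEMMA 4.3.** *Let $(f,a)$ be $(\theta,\delta)$-relaxed, where $C_4\delta\le\theta\le1/4$. Then the same selection has an assignment in which the load of each selected site $s$ lies between*

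$$
\frac{\kappa_s^-}{(1+\theta)(1+2\theta)}\qquad\text{and}\qquad\frac{(1+\theta)^2}{1-2\theta}\,\kappa_s^+,
$$

*and whose cost is at most $(1+\theta)\big(1-(2\theta)^{1/p}\big)^{-p}\,\Phi(f,a)$.*

*Proof.* Take $g$ from Lemma 4.2 and write $g(v,x)=\sum_lg(v,l,x)$. For $x,x'\in X$ and $s\in S'$ set

$$
F(x,s)=f(x,s)+g(s,x),\qquad F(x,x')=g(x,x'),\qquad\nu(x)=\sum_{v\in X\cup S'}F(x,v).
$$

Then $\nu(x)=\tau(x)+\sum_sg(s,x)$, so $\omega/(1+\theta)\le\nu\le(1+2\theta)\omega$. Moreover,

$$
\sum_xF(x,s)=\tau(s),\qquad\sum_xF(x,x')\le\theta\,\omega(x'),\qquad\sum_{x,v}F(x,v)\|x-v\|^p\le\Phi(f,a).\tag{4.8}
$$

Put the mass $\omega(x)$ on each $x\in X$ and let it move in steps. In each step, the mass on $x\in X$ is distributed over all $v$ in the proportions $F(x,v)/\nu(x)$. Mass that has reached a site stays there.

Let $\omega_i(x)$ be the mass on $x$ after $i$ steps. If $\omega_i\le\lambda\nu$, then (4.8) gives $\omega_{i+1}\le\lambda\theta\omega\le2\theta\lambda\nu$. Hence

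$$
\omega_i\le(1+\theta)(2\theta)^i\,\nu.\tag{4.9}
$$

So all mass eventually reaches a site. Recording origins and destinations defines an assignment.

The load of $s$ is $\sum_xF(x,s)\sum_i\omega_i(x)/\nu(x)$. By $\omega_0=\omega$ and (4.9), the inner sum lies between $1/(1+2\theta)$ and $(1+\theta)/(1-2\theta)$. The bounds on the load now follow from (4.8) and (4.1).

By (4.8) and (4.9), the integral over all mass of the $p$th power of the length of step $i+1$ is at most $(1+\theta)(2\theta)^i\Phi(f,a)$. The distance from origin to destination is at most the sum of the step lengths. By Minkowski's inequality, the $p$th root of the cost is therefore at most

$$
\big((1+\theta)\Phi(f,a)\big)^{1/p}\sum_{i\ge0}(2\theta)^{i/p}.\qquad∎
$$

## 5. The dynamic program

The cut tree of Lemma 4.1 depends on an unknown optimal solution. By Lemma 3.4(b) we can afford to search all cut trees at once.

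**LEMMA 5.1.** *For fixed rational $\theta\in\,]0,1/4]$, one can compute in time $(\Pi n)^cL^{O(1)}$, with an absolute constant $c$, a cut tree and a selection that admit a $(\theta,2C_3/b)$-relaxed assignment of cost at most*

$$
(1+2\gamma b^{-h})^p\,\big(1+C_3(6\gamma b^2)^p\,2^{-h}\big)\,\mathrm{OPT}.
$$

*Proof.* Let $\eta=\theta/(4H+4)$, so that $(1+\eta)^{H+1}\le1+\theta$. Let $\Gamma$ consist of $0$ and all powers $(1+\eta)^i\le8\omega(X)$ with $i\ge0$. Then $|\Gamma|=O(L^2)$.

The *ports* of a node $Y$ of level $j$ are the nonempty intersections of $Y\cap X$ and of $Y\cap S$ with the cubes $r_{j+2h+2}(z+[0,1[^d)$, $z\in\mathbb Z^d$. We speak of point ports and site ports. A node has $O(1)$ ports, and each port of a child lies in a port of its parent.

A *record* for $Y$ consists of

- the number of selected sites in $Y$ of each type $t$, which must be at most $k_t$;
- for each port $R$, a *pending amount* $u_R\in\Gamma$, to be dealt with above $Y$;
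- a number $\beta\in\Gamma$, which bounds the waivers granted in $Y$ so far.

For every pair $(j,Y)$ from Lemma 3.4(b) and every record, we compute the least cost at which the record can be derived by the following rules.

*Leaves.* Here the cost and $\beta$ are $0$. A point $x$ has pending amount $\omega(x)$, rounded down to $\Gamma$. A site $s$ is either not selected and has pending amount $0$, or it is selected and has any pending amount in $\Gamma\cap[\kappa_s^-/(1+\eta),\kappa_s^+]$.

*Inner nodes.* Choose the children of $Y$ and a record for each of them. The numbers of selected sites are added. For each port $R$ of $Y$ let $\bar u_R$ be the total pending amount of the children's ports in $R$.

Now choose numbers in $\Gamma$: an amount $f_{R,R'}$ for each point port $R$ and site port $R'$, and amounts $a_R$ and $u_R$ for each port $R$. Here $a_R=0$ if $j>J$. With $f_R$ denoting the sum of the $f$-amounts involving $R$, we require

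$$
\frac{\bar u_R}{1+\eta}\le f_R+a_R+u_R\le(1+\eta)\,\bar u_R.\tag{5.1}
$$

The new $\beta$ is the sum of the children's values and of all $a_R$, rounded up to $\Gamma$. The choice is discarded if this sum exceeds $\max\Gamma$. For $j\le J$ we require

$$
\beta\le\frac{2C_3}{b}\,\omega\big(B(z_Y,4r_j)\big).\tag{5.2}
$$

The cost is the sum of the children's costs and

$$
\sum_{R,R'}f_{R,R'}\max_{x\in R,\,s\in R'}\|x-s\|^p+\sum_Ra_R\,(6\gamma r_j)^p .
$$

At the root we take a cheapest record with $k_t$ sites of each type $t$ and with all pending amounts $0$. We return the cut tree and the selection used in its derivation.

*Running time.* At each of the $nL^{O(1)}$ pairs $(j,Y)$ there are $L^{O(1)}$ choices for everything except the numbers of selected sites. For each such choice these numbers are combined one child at a time in $O(\Pi^2)$ operations. All numbers have $L^{O(1)}$ bits. The shells, nodes, ports, and distances are found by direct enumeration in time $n^cL^{O(1)}$. This gives the stated bound.

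*Every derivation gives a relaxed assignment.* Going up the tree, we maintain for each element $v$ its own pending amount $u(v)$, such that these amounts add up to $u_R$ in each port $R$.

At an inner node of level $j$, first multiply the pending amounts in each port $R$ by a common factor so that their sum becomes $f_R+a_R+u_R$. By (5.1), this factor can be taken in $[(1+\eta)^{-1},1+\eta]$. Let $\lambda_v$ be the share of $v\in R$ in that sum, with $\lambda_v=0$ if the sum is $0$. Set

$$
a(v,j)=\lambda_va_R\quad(\text{if }j\le J),\qquad u(v)=\lambda_vu_R,
$$

and add $\lambda_x\lambda_sf_{R,R'}$ to $f(x,s)$ for all $x\in R$ and $s\in R'$.

At each level, $\tau(v)+u(v)$ changes by a factor of at most $1+\eta$ in either direction. Nothing is pending at the root, so (4.1) holds. The number $\beta$ is at least the left side of (4.2), so (5.2) gives (4.2) with $\delta=2C_3/b$. Finally, $\Phi(f,a)$ is at most the cost of the derivation.

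*There is a cheap derivation.* Take the cut tree, the selection, and the pair $(f,a)$ from Lemma 4.1. Treat each waiver $a(v,l)$ at the node of level $l$ containing $v$. Treat $f(x,s)$ at the node given by Lemma 4.1(b), or at level $J$ if $|x-s|=0$. Below the node at which it is treated, each amount is pending.

This defines nonnegative integers $f_{R,R'},a_R,u_R$ with $f_R+a_R+u_R=\bar u_R$. Round each of them down to $\Gamma$. Both sides of the equation shrink by a factor of at most $1+\eta$, so (5.1) holds. The rules for the leaves are also met. The resulting values $\beta$ exceed the left side of (4.2) by a factor of at most $(1+\eta)^H\le2$. Hence they stay within $\Gamma$ and satisfy (5.2).

A pair at distance $0$ is charged nothing. Any other pair $(x,s)$ is treated at a node whose ports have diameter at most $r_{j+2h+2}<b^{-h}|x-s|$. It is therefore charged at most $(1+2\gamma b^{-h})^p\|x-s\|^p$ per unit. The assertion now follows from Lemma 4.1(a). ∎

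*Proof of Theorem 2.5.* The constants are chosen in the following order.

1. Choose $\theta\le1/4$ so small that Lemma 4.3 yields $\varepsilon$-balanced assignments and loses a factor of at most $\sqrt{1+\varepsilon}$ in cost.
2. Choose $b\ge14q/\alpha$ with $2C_3C_4/b\le\theta$. This is possible because $C_3$ and $C_4$ depend only on $d$.
3. Choose $h\ge\log_2b$ so large that the factor in Lemma 5.1 is at most $\sqrt{1+\varepsilon}$.

By Lemma 4.3, the selection computed in Lemma 5.1 has an $\varepsilon$-balanced assignment of cost at most $(1+\varepsilon)\mathrm{OPT}$. We may assume that $\varepsilon$ is rational. A cheapest such assignment is then found by one minimum cost flow computation. ∎

## 6. Free centers and power diagrams

It remains to derive the results on clusterings. The passage to finitely many candidate centers is standard; compare [19].

*Proof of Theorem 2.1.* We first find a set $G$ of $O(mL)$ points with the following property: for every $y\in\mathbb R^d$ some $y'\in G$ satisfies

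$$
\|x-y'\|\le(1+\varepsilon)\|x-y\|\qquad\text{for all }x\in X.
$$

Let $x_0\in X$ be nearest to $y$, and let $D=\|x_0-y\|$. If $D\ge\max_{x,x'\in X}\|x-x'\|$, then $y'=x_0$ will do. The same is true if $D\le\varepsilon/2$, since all other points of $X$ are then at distance at least $1/2$ from $y$.

Otherwise choose an integer $i$ with $\varepsilon D/(2\gamma)<2^i\le\varepsilon D/\gamma$, and round $y$ to $y'=x_0+2^iz$ with $z\in\mathbb Z^d$. Then $\|y-y'\|\le\varepsilon D$ and $|z|\le2\gamma/\varepsilon+1$. Only $O(L)$ values of $i$ occur. Let $G$ consist of all points of this form, together with $X$.

For each point of $G$ and each cluster, create a site at that point with the bounds and type of the cluster. After scaling by a constant, all positions are integer. This site problem has $O(kmL)$ sites and optimum at most $(1+\varepsilon)\mathrm{OPT}$. Each of its $\varepsilon$-balanced solutions is an $\varepsilon$-balanced clustering. Since $k\le\Pi$, the theorem follows from Theorem 2.5 after adjusting $\varepsilon$. ∎

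*Proof of Corollary 2.2.* Divide the possible values of the bounds into $\{0\}$ and the intervals $[(1+\varepsilon)^i,(1+\varepsilon)^{i+1}[$. Group the clusters according to the two classes that contain their bounds. Give every cluster the least lower bound and the greatest upper bound in its group. This does not increase $\mathrm{OPT}$, and it changes each bound by a factor of at most $1+\varepsilon$.

In (a) we obtain $T=O(1)$. In (b) we may assume that all bounds are at most $m$, and obtain $T=O(1+\log^2m)$. For (c) we use intervals of length $\varepsilon\max\kappa_i^+$ instead, and again $T=O(1)$. Now apply Theorem 2.1 and adjust $\varepsilon$. ∎

*Proof of Corollary 2.3.* Let $w_i>0$ and $c_i$ be the weights and centers of gravity of the clusters from Theorem 2.1. The gravity polytope for these weights consists of the tuples $\mathbf z=(z_1,\dots,z_k)$ of centers of gravity of all clusterings with weights $w_1,\dots,w_k$. The least cost of such a clustering over all centers is

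$$
\sum_x\omega(x)\|x\|^2-\varphi(\mathbf z),\qquad\varphi(\mathbf z)=\sum_iw_i\|z_i\|^2 .
$$

By linear programming, find a clustering whose tuple $\mathbf z$ is lexicographically largest among the maximizers of $\sum_iw_ic_i^Tz_i$. Then $\mathbf z$ is a vertex of the gravity polytope. Since $\varphi$ is convex, $\varphi(\mathbf z)\ge\varphi(c_1,\dots,c_k)$, so the cost has not increased.

By [4, Theorem 2.1 and Corollary 2.3], a clustering that belongs to a vertex admits a power diagram whose cells meet $X$ exactly in the supports of the clusters, and it has at most $2(k-1)$ fractional variables. ∎

*Proof of Proposition 2.4.* An instance of the $\mathbb{NP}$-complete problem 3-PARTITION consists of integers $W$ and $\kappa_1,\dots,\kappa_{3m}\in\,]W/4,W/2[$ with sum $mW$. Put the weight $W$ on each of the points $1,\dots,m$. A clustering has cost $0$ for suitable centers if and only if every cluster is concentrated on one point. With cluster weights $\kappa_i$, this is possible if and only if the $\kappa_i$ can be divided into $m$ groups of sum $W$. ∎

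## 7. Final remarks

Our clusterings may be fractional, as in [4]. For unit point weights one can round the relaxed bounds outward to integers and solve the final flow problem integrally, at no extra cost.

If all input numbers are polynomially bounded in $m$, then $L^C$ is polylogarithmic. For bounded $T$, the degree of the running time then depends neither on $\varepsilon$ nor on $d$. The constant $C$ is very large, however, and we make no claim of practical efficiency.

Two questions are not settled here. The first is whether Corollary 2.2(a) holds for cluster weights of unbounded ratio. The only obstacle in our proof is the factor $\Pi$, which comes from counting the clusters of each type exactly. The second is whether the tolerance can be removed for equal cluster weights in the plane, a case that Proposition 2.4 does not cover.

## REFERENCES

[1] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM, 45 (1998), pp. 753–782.

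[2] S. Arora, P. Raghavan, and S. Rao, *Approximation schemes for Euclidean k-medians and related problems*, in Proceedings of the 30th ACM Symposium on Theory of Computing, 1998, pp. 106–113.

[3] S. Borgwardt, A. Brieden, and P. Gritzmann, *A balanced k-means algorithm for weighted point sets*, arXiv:1308.4004.

[4] A. Brieden and P. Gritzmann, *On optimal weighted balanced clusterings: Gravity bodies and power diagrams*, SIAM J. Discrete Math., 26 (2012), pp. 415–434.

[5] T. M. Chan, *Approximate nearest neighbor queries revisited*, Discrete Comput. Geom., 20 (1998), pp. 359–373.

[6] K. Cheng, G. Mo, and H. Ding, *Constant-factor approximation for capacitated clustering in low dimension with $(1+\epsilon)k$ centers*, arXiv:2610.40625, 2026.

[7] M. Christ, *A T(b) theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math., 60/61 (1990), pp. 601–628.

[8] V. Cohen-Addad, *Approximation schemes for capacitated clustering in doubling metrics*, in Proceedings of the 31st ACM-SIAM Symposium on Discrete Algorithms, 2020; arXiv:1812.07721.

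[9] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic, *Near-linear time approximation schemes for clustering in doubling metrics*, J. ACM, 68 (2021), article 44.

[10] V. Cohen-Addad, P. N. Klein, and C. Mathieu, *Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics*, SIAM J. Comput., 48 (2019), pp. 644–667.

[11] V. Cohen-Addad, P. N. Klein, and N. E. Young, *Balanced power diagrams for redistricting*, arXiv:1710.03358.

[12] G. David and P. Mattila, *Removable sets for Lipschitz harmonic functions in the plane*, Rev. Mat. Iberoamericana, 16 (2000), pp. 137–215.

[13] G. Demirci and S. Li, *Constant approximation for capacitated k-median with $(1+\epsilon)$-capacity violation*, in Proceedings of the 43rd International Colloquium on Automata, Languages, and Programming, 2016.

[14] H. Ding and J. Xu, *A unified framework for clustering constrained data without locality property*, in Proceedings of the 26th ACM-SIAM Symposium on Discrete Algorithms, 2015, pp. 1471–1490.

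[15] Z. Friggstad, M. Rezapour, and M. R. Salavatipour, *Local search yields a PTAS for k-means in doubling metrics*, SIAM J. Comput., 48 (2019), pp. 452–480.

[16] T. S. Hänninen, *Equivalence of sparse and Carleson coefficients for general sets*, Ark. Mat., 56 (2018), pp. 333–339.

[17] S. G. Kolliopoulos and S. Rao, *A nearly linear-time approximation scheme for the Euclidean k-median problem*, SIAM J. Comput., 37 (2007), pp. 757–782.

[18] U. Lang and T. Schlichenmaier, *Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions*, Int. Math. Res. Not., 2005, pp. 3625–3655.

[19] J. Matoušek, *On approximate geometric k-clustering*, Discrete Comput. Geom., 24 (2000), pp. 61–84.
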